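# Sharp Sequence-Level Guarantees for Resampling in Relaxed Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed speculative decoding gains speed by accepting extra draft tokens, and relies on resampling to limit the resulting bias. Li, Zhang, Du and Ji (2026) bound the total variation (TV) bias of a round and choose the resampling distribution that minimizes their bound. We study the bias itself. Let $\varepsilon$ be the least bias attainable by any resampling, even with full knowledge of the target model. We show that their choice can have constant bias while $\varepsilon\to0$. In contrast, water-filling resampling, which needs no additional model call, always has bias at most

$$
\Psi(\varepsilon)=
\begin{cases}
\dfrac{\varepsilon}{2}\Big(3+\ln\dfrac1{2\varepsilon}\Big), & \varepsilon\le 1/2,\\[2mm]
2\varepsilon-\varepsilon^2, & \varepsilon\ge 1/2,
\end{cases}
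$$

for all models, acceptance criteria and draft lengths. The guarantee extends to whole sequences when acceptance depends only on the context. There $\Psi$ is exactly the best guarantee available to any rule without lookahead. For a single round it is the best up to an additive $O(\varepsilon)$.

## 1 Introduction

Autoregressive models spend one forward pass on each token, and an image may contain thousands of tokens. Methods that save passes by departing slightly from the model's distribution are therefore attractive. Their errors are introduced one token at a time, whereas the quantity of interest is the law of the whole output.

**Speculative Decoding and Its Relaxation.** In speculative decoding (SD), a small draft model proposes several tokens and the target model checks them in one pass (Leviathan et al. 2023; Chen et al. 2023). The first rejected token is replaced by a sample from a resampling distribution. Relaxed SD accepts more often, at the price of some bias (Jang et al. 2024; Park et al. 2025).

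The main theorem of Li et al. (2026) bounds the TV bias of a round by a weighted sum of one-token TV distances. It also gives a resampling distribution $G^*$ minimizing this sum, which their method COOL-SD uses. The theorem does not compare $G^*$ with the resampling that minimizes the true bias. That optimum is not available to a decoder, since it depends on the target model at continuations that have not been evaluated.

**Main Idea and Contributions.** The likelihood ratio between the output and the target is a martingale, and the bound of Li et al. adds up the absolute values of its increments. Many small increments largely cancel, while a few large ones do not. The bound cannot tell these cases apart. Water-filling spends the rejected mass on the tokens with the largest *relative* deficit, which removes the largest negative increments. We compare its martingale with that of an arbitrary competitor through a sharp inequality.

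- **A guarantee for the true bias.** In the setting of Li et al., with no added assumption, water-filling satisfies their optimized bound and also has bias at most $\Psi(\varepsilon)$ (Theorem 2). No length-independent guarantee that vanishes with $\varepsilon$ holds for $G^*$ (Proposition 1).
- **Whole sequences.** The same function $\Psi$ applies over any number of rounds when acceptance depends only on the context. For multiplicative relaxation, the competitor may also redesign the acceptance criterion (Theorem 3).
- **Matching lower bounds.** For whole sequences, no rule without lookahead improves on $\Psi$ at any $\varepsilon$. For one round of length $L\ge2$, the best guarantee is $\Theta(\varepsilon\min\{L,\ln(1/\varepsilon)\})$ for small $\varepsilon$, and the leading constant $1/2$ is optimal for long drafts (Theorem 4).

## 2 Related Work

### 2.1 SD and Its Relaxations

Yin et al. (2024) determine the trade-off between rejection probability and TV bias for one token. Later relaxed decoders build on this one-token trade-off (Z. Wang et al. 2026; M. Wang et al. 2026; Zorel et al. 2026) or on other divergence constraints (Hao and Mou 2026). Xia et al. (2026) compare many training-free relaxations. Sun et al. (2025) optimize verification over a whole block in the lossless case.

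The water-filling rule is not ours. With multiplicative acceptance it is the resampling step of *mentored decoding*, which Tran-Thien (2023) derived from a one-token Kullback–Leibler constraint and Tran-Thien and Nock (2026) develop for $f$-divergences. Our contribution is the comparison with the *sequence-level* optimum, together with the matching lower bounds. We know of no earlier result of this kind. One-token optimality does not imply sequence-level optimality: by Theorem 4, the ratio between the two biases is unbounded.

### 2.2 Sharp Martingale Inequalities

We use the special-function method of Burkholder (1984). The function in Appendix F.2 is his weak-type function in different coordinates, and integrating a family of such functions is a technique presented by Osękowski (2012). Our lower bounds adapt Burkholder's zigzag examples. They involve martingale transforms with multipliers in $\{0,1\}$, whose $L^p$ theory is due to Choi (1992). Our upper bound needs a monotonicity condition that is weaker than being such a transform.

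## 3 Method

### 3.1 Relaxed Speculative Decoding

Let $P$ and $Q$ be the target and draft models on a finite alphabet $\mathcal X$. We suppress the prompt and write $u$ for the tokens that follow it.

A round drafts $L$ tokens from $Q$ and examines them in order. At context $u$, the draft token $x$ is accepted with probability $f(ux)\in[0,1]$. At the first rejection, a replacement is drawn from $G(\cdot\mid u)$ and the round ends. If all $L$ tokens are accepted, a bonus token is drawn from $P$. Put

$$
S(x\mid u)=Q(x\mid u)f(ux),\qquad r(u)=1-\sum_xS(x\mid u),\qquad \pi_G(\cdot\mid u)=S(\cdot\mid u)+r(u)G(\cdot\mid u).
$$

These are the accepted mass, the rejection probability and the law of the emitted token.

Following Li et al., we complete the output to length $L+1$ with samples from $P$ and call its law $\hat P_G$. The bias and its optimal value are

$$
D(G)=\mathrm{TV}(\hat P_G,P),\qquad \varepsilon^*=\min_G D(G).
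$$

The minimizing $G$ may depend on the whole of $P$, $Q$ and $f$. The expected accepted length of the round does not depend on $G$.

**Theorem 1** (Li et al. 2026, bias part of their Theorem 2). *For every $G$,*

$$
D(G)\le \mathrm{TVB}(G):=\sum_{|u|<L}S(u)\,\mathrm{TV}\big(\pi_G(\cdot\mid u),P(\cdot\mid u)\big),
$$

*where $S(x_{1:i})=\prod_{j\le i}S(x_j\mid x_{<j})$. The right side is minimized by $G^*(\cdot\mid u)\propto[P(\cdot\mid u)-S(\cdot\mid u)]_+$.*

### 3.2 Sequence-Level Analysis of Relaxed SD

**Design of $G$.** At context $u$, let $\lambda(u)$ be the largest $\lambda\in[0,1]$ with

$$
\sum_x\max\{S(x\mid u),\lambda P(x\mid u)\}=1. \tag{1}
$$

A solution exists because the left side is continuous, is at most $1$ at $\lambda=0$, and is at least $1$ at $\lambda=1$. *Water-filling* is the rule

$$
G^{\rm wf}(x\mid u)=\frac{[\lambda(u)P(x\mid u)-S(x\mid u)]_+}{r(u)},
\qquad\text{so that}\qquad \pi^{\rm wf}=\max\{S,\lambda P\}.
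$$

If $r(u)=0$, no resampling occurs. The level $\lambda(u)$ can be found by sorting the ratios $S/P$ once, at the rejected position.

Let $\Psi$ be the function in the abstract, with $\Psi(0)=0$. It is continuous and increasing on $[0,1]$.

**Theorem 2** (One round). *For all $P$, $Q$, $f$ and $L$:*

*(a) $\varepsilon^*\le D(G^{\rm wf})\le\Psi(\varepsilon^*)$.*

*(b) $D(G^{\rm wf})\le \mathrm{TVB}(G^{\rm wf})=\mathrm{TVB}(G^*)\le(2L-1)\varepsilon^*$.*

*(c) If $P$ has full support, then $G^{\rm wf}$ exactly minimizes*

$$
\chi^2(\hat P_G\,\|\,P)=\sum_{|u|<L}\frac{S(u)^2}{P(u)}\,\chi^2\big(\pi_G(\cdot\mid u)\,\|\,P(\cdot\mid u)\big).
$$

The proof is in Appendix B. Part (b) says that water-filling keeps the guarantee of Theorem 1. Part (a) is the main improvement. For example, if some resampling attains bias $0.01$, then water-filling has bias below $0.035$, whatever the draft length.

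**Design of $f$ and Whole Sequences.** Now generate $N$ tokens over as many rounds as needed. In the *whole-sequence setting*, $f$ and $G$ are functions of the context, and every token passes through the accept-or-resample step. This is the case if drafts run to the end of the sequence, as in Yin et al. (2024), or if bonus tokens are omitted. The output law is then $\prod_{i\le N}\pi_G(x_i\mid x_{<i})$. Write $D_{\rm seq}(G)$ for its TV distance to $P$, and $\varepsilon^*_{\rm seq}=\min_GD_{\rm seq}(G)$.

Li et al. use the multiplicative criterion

$$
f^\omega(ux)=\min\{1,\ \omega P(x\mid u)/Q(x\mid u)\}.
$$

For $\omega\ge1$, let $\varepsilon_\omega$ be the least whole-sequence bias over *all pairs* $(f',G')$ whose rejection probability at every context is at most that of $f^\omega$.

**Theorem 3** (Whole sequences). *For all $P$, $Q$ and $N$:*

*(a) For every $f$, $D_{\rm seq}(G^{\rm wf})\le\Psi(\varepsilon^*_{\rm seq})$.*

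*(b) For $f=f^\omega$ with $\omega\ge1$, $D_{\rm seq}(G^{\rm wf})\le\Psi(\varepsilon_\omega)$.*

*(c) Let $\omega\ge1$. Run repeated rounds of any length, with bonus tokens. At position $j$ of each round use $f^{\omega_j}$ and water-filling, where $0\le\omega_j\le\omega$. Then the law of the first $N$ tokens is within TV distance $\Psi(\varepsilon_\omega)$ of $P$.*

The proof is in Appendix C. Part (c) covers an entire image generated with the annealed schedule of COOL-SD and water-filling. Its benchmark is the optimum for the largest parameter of the schedule, so it does not assert near-optimality for the schedule itself.

## 4 Comparison with Other Resampling Rules

### 4.1 The Minimizer $G^*$

Both $G^*$ and $G^{\rm wf}$ minimize TVB, yet their true biases can be far apart.

**Proposition 1.** *Fix $\omega>1$ and let $f=f^\omega$. For every large $L$, there are i.i.d. models on four tokens with*

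$$
D(G^*)\ge\frac1{2e},\qquad D(G^{\rm wf})\le\frac12\sqrt{5/L}.
$$

*For every large $N$, there are such models with $D_{\rm seq}(G^*)\ge1-24/\ln N$ and $D_{\rm seq}(G^{\rm wf})=O(\ln N/\sqrt N)$.*

The proof is in Appendix D.

### 4.2 All Rules without Lookahead

Call a resampling rule *local* if it chooses $G(\cdot\mid u)$ from the following information:

- the context $u$ and the length $L$ or $N$;
- the entire draft model $Q$;
- the vectors $P(\cdot\mid v)$ and $f(v\,\cdot)$ for all prefixes $v$ of $u$, including $u$.

Both $G^*$ and $G^{\rm wf}$ are local.

**Theorem 4** (Optimality). *Fix $\omega>1$ and a local rule $G$. The following instances exist with $f=f^\omega$.*

*(a) For all $\varepsilon\in(0,1)$ and $\eta>0$, there is an instance with $\varepsilon^*_{\rm seq}\le\varepsilon$ and $D_{\rm seq}(G)\ge\Psi(\varepsilon)-\eta$.*

*(b) Let $\kappa=\min\{1/12,(\omega-1)/4\}$, let $\varepsilon\in(0,\kappa/4]$ be rational, and let $L\ge2$. There is an instance with $\varepsilon^*\le\varepsilon$ and*

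$$
D(G)\ge\frac\varepsilon6\min\{L,\log_2(\kappa/\varepsilon)\}.
$$

*If $L\ge\sqrt{\kappa/\varepsilon}$, there is one with $\varepsilon^*\le\varepsilon$ and*

$$
D(G)\ge\frac\varepsilon2\ln\frac{\kappa}{4\varepsilon}=\Psi(\varepsilon)-\frac\varepsilon2\Big(3+\ln\frac2\kappa\Big).
$$

The proof is in Appendix E. Theorems 3(a) and 4(a) together give the exact minimax value

$$
\inf_{G\text{ local}}\ \sup_{\text{instances with }\varepsilon^*_{\rm seq}\le\varepsilon}D_{\rm seq}(G)=\Psi(\varepsilon),
$$

and water-filling attains the infimum.

## 5 Conclusion

A resampling rule can minimize the sum of one-token TV distances and still have constant bias when vanishing bias is attainable. Water-filling avoids this, with a guarantee that is independent of length and, for whole sequences, exactly optimal among local rules. These are worst-case statements about single-chain drafts, and we have not measured their effect on image quality. The exact $O(\varepsilon)$ term for one round remains open, as does the multi-round optimum for a fixed position-dependent schedule.

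## References

- Burkholder, D. L. 1984. Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.* 12(3): 647–702.
- Chen, C.; et al. 2023. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318.
- Choi, K. P. 1992. A sharp inequality for martingale transforms and the unconditional basis constant of a monotone basis in $L^p(0,1)$. *Trans. Amer. Math. Soc.* 330.
- Hao, Y.; and Mou, L. 2026. Cactus: Accelerating auto-regressive decoding with constrained acceptance speculative sampling. *ICLR*.
- Jang, D.; et al. 2024. LANTERN: Accelerating visual autoregressive models with relaxed speculative decoding. Preprint.
- Leviathan, Y.; Kalman, M.; and Matias, Y. 2023. Fast inference from transformers via speculative decoding. *ICML*.
- Li, X.; Zhang, F.; Du, C.; and Ji, H. 2026. Annealed relaxation of speculative decoding for faster autoregressive image generation. arXiv:2601.09212.
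- Osękowski, A. 2012. *Sharp Martingale and Semimartingale Inequalities*. Birkhäuser.
- Park, S.; et al. 2025. LANTERN++: Enhancing relaxed speculative decoding with static tree drafting for visual auto-regressive models. Preprint.
- Sun, Z.; et al. 2025. Block verification accelerates speculative decoding. *ICLR*. arXiv:2403.10444.
- Tran-Thien, V. 2023. An optimal lossy variant of speculative decoding. Blog post.
- Tran-Thien, V.; and Nock, R. 2026. Mentored decoding: Faster inference meets boosting. arXiv:2609.30474.
- Wang, M.; et al. 2026. CSD: Content-aware speculative decoding for efficient image generation. arXiv:2606.27829.
- Wang, Z.; et al. 2026. DIVERSED: Relaxed speculative decoding via dynamic ensemble verification. *AISTATS*. arXiv:2604.07622.
- Xia, G.; Ribar, L.; and Balanca, P. 2026. A practical investigation of training-free relaxed speculative decoding. arXiv:2607.08690.
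- Yin, M.; Chen, M.; Huang, K.; and Wang, M. 2024. A theoretical perspective for speculative decoding algorithm. *NeurIPS*. arXiv:2411.00841.
- Zorel, A.; Van den Broeck, G.; Grover, A.; and Israel, D. 2026. Speculative diffusion is a tale of two tradeoffs. arXiv:2610.31819.

## Appendix A: Notations

We write $[z]_+=\max\{z,0\}$ and $\Delta M_i=M_i-M_{i-1}$. For distributions on a finite set,

$$
\mathrm{TV}(\mu,\nu)=\tfrac12\sum|\mu-\nu|=\sum[\nu-\mu]_+,\qquad \chi^2(\mu\|\nu)=\sum(\mu-\nu)^2/\nu .
$$

Cauchy–Schwarz gives $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

Fix a context at which $P>0$. We say that a distribution $\pi'$ *dominates* $\pi$ if $\pi'(E)\ge\pi(E)$ for every upper level set $E=\{x:\pi(x)/P(x)>\theta\}$. In that case

$$
\sum_x\varphi\big(\pi(x)/P(x)\big)\big(\pi'(x)-\pi(x)\big)\ge0\quad\text{for every nondecreasing }\varphi, \tag{2}
$$

because $\varphi(\pi/P)$ is a constant plus a nonnegative combination of indicators of such sets.

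## Appendix B: Proof of Theorem 2

We use two propositions, proved in Appendix F.

**Proposition 2** (One token). *Fix a context at which $P>0$.*

*(i) Every distribution $\pi'\ge S$ dominates $\pi^{\rm wf}$.*

*(ii) If $S=\min\{Q,\omega P\}$ with $\omega\ge1$, then every distribution $\pi'$ with $\mathrm{TV}(\pi',Q)\le r$ dominates $\pi^{\rm wf}$.*

*(iii) Every $\pi'$ as in (ii) also dominates every mixture of the water-filling laws for parameters $\omega_j\in[0,\omega]$.*

**Proposition 3** (Martingale inequality). *Let $(A_i)_{i=0}^n$ and $(B_i)_{i=0}^n$ be real martingales for a filtration $(\mathcal F_i)$ on a finite probability space, with $A_0=B_0=1$ and $A_n\ge0$. Suppose that*

$$
\mathbb E[\psi(A_i)\,\Delta B_i\mid\mathcal F_{i-1}]\le0\quad\text{for all }i\text{ and all nondecreasing }\psi. \tag{3}
$$

*If $\varepsilon=\frac12\mathbb E|A_n-B_n|\le1$, then $\frac12\mathbb E|A_n-1|\le\Psi(\varepsilon)$.*

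The argument has four steps, and involves $Q$ and $f$ only through $S$. In the first three we assume that $P$ has full support.

**Step 1: Write the likelihood ratio as a martingale.** Token $L+1$ is always drawn from $P$, so we may drop it. Let $|u|<L$. The prefix $u$ is produced without a rejection with probability $S(u)$. If it is produced in any other way, the next token comes from $P$. This gives the recursion of Li et al.:

$$
\hat P_G(ux)=\big(\hat P_G(u)-S(u)\big)P(x\mid u)+S(u)\pi_G(x\mid u).
$$

Draw $x_{1:L}\sim P$ and set

$$
Z_i=\frac{\hat P_G(x_{1:i})}{P(x_{1:i})},\qquad W_i=\frac{S(x_{1:i})}{P(x_{1:i})},\qquad h_i=\frac{\pi_G(x_i\mid x_{<i})}{P(x_i\mid x_{<i})}.
$$

Then $Z$ is a nonnegative martingale with $Z_0=1$, and

$$
\Delta Z_i=W_{i-1}(h_i-1),\qquad D(G)=\tfrac12\mathbb E|Z_L-1|,\qquad \mathrm{TVB}(G)=\tfrac12\sum_{i=1}^L\mathbb E|\Delta Z_i|. \tag{4}
$$

The process $W$ does not depend on $G$.

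**Step 2: Prove (a).** Let $Z,h$ belong to water-filling and $Z',h'$ to an arbitrary $G'$. Take $A=Z$ and $B=1+Z-Z'$. Then $A-B=Z'-1$ and $\Delta B_i=W_{i-1}(h_i-h_i')$.

Given $x_{<i}$ and a nondecreasing $\psi$, we have $\psi(A_i)=\varphi(h_i)$ for a nondecreasing $\varphi$. Hence

$$
\mathbb E[\psi(A_i)\Delta B_i\mid x_{<i}]=W_{i-1}\sum_x\varphi(\pi^{\rm wf}/P)\,(\pi^{\rm wf}-\pi_{G'})\le0,
$$

by Proposition 2(i) and (2). Proposition 3 gives $D(G^{\rm wf})\le\Psi(D(G'))$. Now let $G'$ be optimal.

**Step 3: Prove (b) and (c).** Let $\Phi:\mathbb R\to\mathbb R$ be convex. Its tangent inequality, together with (2) for its right derivative, gives at every context

$$
\sum_xP\,\Phi(\pi_{G'}/P)\ge\sum_xP\,\Phi(\pi^{\rm wf}/P). \tag{5}
$$

With $\Phi(z)=|z-1|$, this shows that water-filling minimizes TVB. Moreover, $Z'_0=1$ and $\mathbb E|Z_i'-1|\le\mathbb E|Z'_L-1|$, so (4) and the triangle inequality give $\mathrm{TVB}(G')\le(2L-1)D(G')$. Together with Theorem 1, this proves (b).

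Martingale increments are orthogonal, so $\mathbb E(Z'_L-1)^2=\sum_i\mathbb E[W_{i-1}^2(h'_i-1)^2]$. This is the identity in (c). Its minimization follows from (5) with $\Phi(z)=(z-1)^2$.

**Step 4: Allow zero probabilities.** Any two solutions of (1) give the same vector $\max\{S,\lambda P\}$, since the two vectors are ordered and have equal sums. A limit of solutions of (1) solves the limiting equation. By compactness of $[0,1]$, it follows that $\pi^{\rm wf}$ is continuous in $(P,S)$.

At every context, replace each of $P$, $S$ and $\pi_{G'}$ by $(1-\eta)$ times itself plus $\eta\,\mathrm{Unif}(\mathcal X)$. This preserves $\pi_{G'}\ge S$ and makes all three positive. Both sides of each inequality used for (a) and (b) are continuous in $\eta$, so we may let $\eta\to0$. ∎

## Appendix C: Proof of Theorem 3

**Step 1: Compare two autoregressive laws.** Let $R$ and $R'$ be laws on $\mathcal X^N$ with conditionals $\pi$ and $\pi'$. Suppose that $P$ and $R$ have full support and that $\pi'$ dominates $\pi$ at every context. We claim that

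$$
\mathrm{TV}(R,P)\le\Psi\big(\mathrm{TV}(R',P)\big). \tag{6}
$$

This time draw $x_{1:N}\sim R$, and use the martingales

$$
A_i=\frac{P(x_{1:i})}{R(x_{1:i})},\qquad B_i=\frac{R'(x_{1:i})}{R(x_{1:i})}.
$$

They satisfy $\frac12\mathbb E|A_N-1|=\mathrm{TV}(R,P)$ and $\frac12\mathbb E|A_N-B_N|=\mathrm{TV}(R',P)$. For nondecreasing $\psi$,

$$
\mathbb E[\psi(A_i)\Delta B_i\mid x_{<i}]=B_{i-1}\sum_x\psi(A_{i-1}P/\pi)\,(\pi'-\pi)\le0,
$$

by (2) applied to $\varphi(z)=-\psi(A_{i-1}/z)$ on $z>0$. Proposition 3 gives (6).

**Step 2: Prove (a).** Apply (6) and Proposition 2(i). Zero probabilities are handled exactly as in Step 4 of Appendix B.

**Step 3: Prove (b) and (c).** Let $\pi'$ be the conditionals of a pair attaining $\varepsilon_\omega$, and let $r$ be the rejection probability of $f^\omega$. The competitor changes the draft token with probability at most $r$, so $\mathrm{TV}(\pi',Q)\le r$ at every context.

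Suppose first that $P$ and $Q$ have full support. Then every water-filling law is positive: it is at least $\min\{P,Q\}$ if its parameter is at least $1$, and it equals $P$ otherwise. Part (b) follows from (6) and Proposition 2(ii).

For (c), condition on the emitted tokens and on the current position $j$ in the round. The next token has the water-filling law for $\omega_j$, where the bonus position corresponds to parameter $0$. Conditioned on the emitted tokens alone, its law is a mixture of these laws. Now apply (6) and Proposition 2(iii).

For general models, mix $P$ and $Q$ with the uniform distribution, with weight $\eta$. Let $Q_\eta$ and $r_\eta$ be the resulting draft law and rejection probability. Move $\pi'$ along the segment towards $Q_\eta$ by TV distance $[\mathrm{TV}(\pi',Q_\eta)-r_\eta]_+$. This restores the constraint, and the distance moved tends to $0$ with $\eta$. All output laws involved converge to the original ones, so the inequalities pass to the limit. ∎

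## Appendix D: Proof of Proposition 1

Take $\gamma\le1/5$ with $(1+\gamma)/(1-\gamma)\le\omega$. On the alphabet $(1,2,3,\bot)$, use at every context

$$
P=\Big(\frac{1-\gamma}2,\frac{1-\gamma}2,\gamma,0\Big),\qquad Q=\Big(\frac{1+\gamma}2,\frac{1-3\gamma}2,0,\gamma\Big).
$$

Only $\bot$ is rejected, so $r=\gamma$. We have $G^*=(0,\frac12,\frac12,0)$, and therefore $\pi_{G^*}(3)=\gamma/2$.

None of the rules below emits $\bot$, so we restrict $P$ and $S$ to the first three tokens. The rule that always resamples token $3$ has one-token $\chi^2$ divergence $4\gamma^2/(1-\gamma)\le5\gamma^2$. By (5), water-filling has divergence at most $5\gamma^2$ as well.

**One round.** Let $\gamma=1/L$. Since

$$
\sum_x\frac{S(x)^2}{P(x)}=1-\gamma+\frac{4\gamma^2}{1-\gamma}\le1,
$$

Theorem 2(c) gives $\chi^2(\hat P_{G^{\rm wf}}\|P)\le5L\gamma^2=5/L$.

Now consider the event that token $3$ is absent from the first $L$ positions. Its probability under $P$ is $(1-\gamma)^L$. Under $G^*$, summing over the position of the rejection, it is $(1-\gamma)^L+L\frac\gamma2(1-\gamma)^{L-1}$. The difference is $\frac12(1-1/L)^{L-1}\ge1/(2e)$.

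**Whole sequences.** Let $\gamma=(\ln N)/N$. Water-filling has $\chi^2$ divergence at most $(1+5\gamma^2)^N-1=O(\ln^2N/N)$.

The number of occurrences of token $3$ is $\mathrm{Bin}(N,\gamma)$ under $P$ and $\mathrm{Bin}(N,\gamma/2)$ under $G^*$. Test at the threshold $3N\gamma/4$. By Chebyshev's inequality, the two error probabilities are at most $16/(N\gamma)$ and $8/(N\gamma)$. ∎

## Appendix E: Proof of Theorem 4

We first reduce to finding hard instances for water-filling. We then construct one martingale and use it in both settings.

**Step 1: Reduce to water-filling.** A *template* consists of two autoregressive laws $p,q$ on $\{0,1\}^n$ with positive rational conditionals, and numbers $\rho_1,\dots,\rho_n\in[0,1]$. Position $i$ is *forced* if $\rho_i=0$ and *free* otherwise. We require the conditionals to satisfy $q\le\omega p$ everywhere, and $q=p$ at free positions.

A template defines an instance on $\{0,1,\bot\}$ with target $p$ and, at position $i$, draft law $(1-\rho_i)q+\rho_i\delta_\bot$. The models after a $\bot$ do not affect the bias. The criterion $f^\omega$ rejects exactly the token $\bot$. Water-filling emits from $q$ at forced positions and from $p$ at free ones.

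**Proposition 4.** *In either setting, for every template and every local rule, there is an instance of the same length, with $f=f^\omega$, such that:*

- *its optimal bias is at most that of the template;*
- *the bias of the local rule on it is at least that of water-filling on the template.*

This is proved in Appendix F.3.

**Step 2: Construct a zigzag martingale.** Take rational numbers $0=a_0<a_1<\dots<a_m$ with $a_1=2\varepsilon$. Start from $(X_0,Y_0)=(0,0)$ and move as follows.

- At time $1$, set $Y_1=\sigma a_1$ for a uniform sign $\sigma$.
- At time $2k$ with $k\le m$, from the state $\sigma(a_{k-1},a_k)$, move $X$ to $\sigma a_k$ or $-\sigma a_k$.
- At time $2k+1$ with $1\le k<m$, from the state $\sigma(a_k,a_k)$, move $Y$ to $\sigma a_{k+1}$ or $-\sigma a_k$.

The process freezes when it returns to $X+Y=0$. The martingale property determines the probabilities of each move, and they are positive and rational. Record each move by a binary label, using a fair coin when the process is frozen.

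From time $1$ on, $\sigma(X+Y)$ is a nonnegative martingale with mean $2\varepsilon$. So the process is unfrozen after time $2k-1$ with probability $2\varepsilon/(a_{k-1}+a_k)$. This event coincides with $\{|X_{2m}|\ge a_k\}$. Consequently

$$
\tfrac12\mathbb E|X_{2m}+Y_{2m}|=\varepsilon,\qquad \tfrac12\mathbb E|X_{2m}|=\varepsilon\Lambda,\qquad \Lambda:=\sum_{k=1}^m\frac{a_k-a_{k-1}}{a_k+a_{k-1}}. \tag{7}
$$

**Step 3: Prove (a).** By continuity of $\Psi$, we may assume that $\varepsilon$ is rational. We first construct nonnegative martingales $A,B$, starting at $1$ and moving at different times, whose final values satisfy

$$
\tfrac12\mathbb E|A-B|=\varepsilon,\qquad \tfrac12\mathbb E|A-1|\text{ arbitrarily close to }\Psi(\varepsilon).
$$

Let $K$ be a large integer, and recall that $\frac12\mathbb E|A-1|=\mathbb E[1-A]_+$.

*Case $\varepsilon<1/2$.* Take $a_m=1$, $A=1+X$ and $B=1-Y$. As the partition of $[2\varepsilon,1]$ is refined, $\Lambda\to1+\frac12\ln\frac1{2\varepsilon}$. The process ends at $(A,B)=(2,0)$ with probability $\varepsilon/2$. From that state, make one more martingale move of $A$, to $0$ or $K$. This leaves $\mathbb E|A-B|$ unchanged and raises $\mathbb E[1-A]_+$ by $\frac\varepsilon2(1-2/K)$. The total tends to $\Psi(\varepsilon)$.

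*Case $\varepsilon\ge1/2$.* Move $B$ to $0$ with probability $\varepsilon$, and to $1/(1-\varepsilon)$ otherwise. Then make a martingale move of $A$, to $\{0,K\}$ in the first case and to $\{0,1/(1-\varepsilon)\}$ in the second. This gives $\mathbb E\min\{A,B\}=1-\varepsilon$ and $\mathbb E\min\{1,A\}=(1-\varepsilon)^2+\varepsilon/K$, as required.

Two adjustments turn $(A,B)$ into a template. First, replace it by $(1-\zeta)(A,B)+(\zeta,\zeta)$ for a small rational $\zeta>0$. Both martingales become positive, and both distances are multiplied by $1-\zeta$.

Second, fix a rational $\omega'\in(1,\omega]$ and subdivide each move of $A$ with outcomes $z_-<z_+$. From the current value $z$, make a martingale move to $z_+$ or $\max\{z_-,z/\omega'\}$, and repeat until an endpoint is reached. This takes boundedly many steps and preserves the law of the outcome. Pad with idle steps, so that the time alone determines which martingale may move. Now $A_{i-1}/A_i\le\omega$ for all $i$.

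Let $R$ be the law of the labels, and define $p(\ell_{1:i})=A_iR(\ell_{1:i})$ and $q=R$. Put $\rho_i=0$ at the times of $A$, and $\rho_i=1$ at the times of $B$. This is a template.

Water-filling outputs $R$, with bias $\frac12\mathbb E|A_n-1|$. Resampling from $R(\ell_i\mid\ell_{<i})B_i/B_{i-1}$ instead outputs $B_nR$, with bias $\frac12\mathbb E|A_n-B_n|\le\varepsilon$. Proposition 4 completes the proof of (a).

**Step 4: Prove (b).** Suppose that $\sum_ka_k\le\kappa$ and $2m\le L$. Let $p$ be the law of the labels in Step 2. Put $\rho_{2k-1}=4a_k$ and $\rho_{2k}=0$, and define

$$
W_0=1,\qquad W_{2k-1}=(1-4a_k)W_{2k-2},\qquad W_{2k}=W_{2k-1}+\Delta X_{2k}.
$$

Both $|\Delta Y_{2k-1}|$ and $|\Delta X_{2k}|$ are at most $2a_k$. Hence $\min\{1,W\}$ falls by at most $4a_k$ at time $2k-1$ and by at most $2a_k$ at time $2k$. It follows that $W\ge1-6\kappa\ge1/2$ throughout.

Let the conditionals of $q$ equal those of $p$ at odd times, and those of $p$ multiplied by $W_{2k}/W_{2k-1}$ at time $2k$. They sum to $1$ because $X$ is a martingale, and $q/p\le1+4a_k\le\omega$. Pad to length $L$ with forced positions at which $q=p$. This is a template, and $W$ is its process $S/P$.

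By (4), water-filling has $Z=1+X$. As a competitor, resample at time $2k-1$ from

$$
p(\ell_{2k-1}\mid\ell_{<2k-1})\Big(1+\frac{\Delta Y_{2k-1}}{4a_kW_{2k-2}}\Big).
$$

This is a distribution, since $Y$ is a martingale and $4a_kW_{2k-2}\ge2a_k$. By (4), it has $Z'=1+X+Y$. So (7) gives $\varepsilon^*\le\varepsilon$ and $D(G^{\rm wf})=\varepsilon\Lambda$. It remains to choose the levels.

For the first bound, take $a_k=2^k\varepsilon$ and $m=\min\{\lfloor L/2\rfloor,\lfloor\log_2(\kappa/(2\varepsilon))\rfloor\}\ge1$. Then $\sum a_k\le\kappa$ and

$$
\Lambda=\frac{m+2}3\ge\frac16\min\{L,\log_2(\kappa/\varepsilon)\}.
$$

For the second, take $m=\lfloor\sqrt{\kappa/(4\varepsilon)}\rfloor\ge1$ and $a_k=2\varepsilon m^2/(m+1-k)^2$. Then $2m\le L$ and $\sum a_k\le4\varepsilon m^2\le\kappa$. Also,

$$
\Lambda=1+\sum_{j=1}^{m-1}\frac{2j+1}{2j^2+2j+1}\ge\sum_{j=1}^m\frac1j\ge\ln(m+1)\ge\frac12\ln\frac\kappa{4\varepsilon}.
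$$

Proposition 4 transfers both bounds to the given local rule. ∎

## Appendix F: Proof of Supporting Propositions

### F.1 Proof of Proposition 2

Write $\pi=\pi^{\rm wf}$, $h=\pi/P$ and $E=\{h>\theta\}$. If $\theta<\lambda$, then $E=\mathcal X$ and there is nothing to prove. If $\theta\ge\lambda$, then $\pi=S$ on $E$. This proves (i).

For (ii), $E$ is empty when $\theta\ge\omega$. When $\lambda\le\theta<\omega$, the set $E$ contains every token with $Q>S$, because such a token has $h=\omega$. Therefore

$$
\pi(E)=S(E)=Q(E)-r\le\pi'(E).
$$

For (iii), let $\lambda_j$ be the water level for $\omega_j$. Lowering $\omega$ lowers the left side of (1), so $\lambda_j\ge\lambda$. The water-filling law for $\omega_j$ thus has ratio to $P$ equal to

$$
\max\{\min\{Q/P,\omega_j\},\lambda_j\}=\max\{\min\{h,\omega_j\},\lambda_j\}.
$$

This is a nondecreasing, 1-Lipschitz function of $h$. The same is true of $\bar h=\bar\pi/P$ for any mixture $\bar\pi$.

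Hence each upper level set $E$ of $\bar h$ is an upper level set of $h$, and (ii) gives $\pi'(E)\ge\pi(E)$. Moreover, $h-\bar h$ is a nondecreasing function of $h$, so it is either nonnegative on $E$ or nonpositive off $E$. Since its $P$-mean is zero, both cases give $\pi(E)\ge\bar\pi(E)$. ∎

### F.2 Proof of Proposition 3

**Step 1: Construct a supermartingale.** Fix $b<1<c$. Writing $\wedge$ and $\vee$ for minimum and maximum, define on $\mathbb R^2$

$$
U(\alpha,\beta)=c(\alpha\wedge\beta)+b(\alpha\vee\beta)-bc-[c-(\alpha\vee\beta)]_+\,[(\alpha\wedge\beta)-b]_+ .
$$

The function $U$ is continuous and symmetric. It equals $\alpha\beta$ on $[b,c]^2$, and its last term vanishes outside that square. Its right derivative in $\beta$ is

$$
\partial U(\alpha,\beta)=
\begin{cases}
\min\{\max\{\alpha,b\},c\}, & b\le\beta<c,\\
b+(c-b)\mathbf 1\{\alpha>\beta\}, & \text{otherwise.}
\end{cases}
$$

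This is nondecreasing in $\alpha$. As $\beta$ increases, it takes the values $c,\alpha,b$ in turn if $\alpha\in[b,c]$, and $c,b$ otherwise. So $U$ is concave in $\beta$, and by symmetry in $\alpha$.

Concavity in $\beta$ gives

$$
U(A_i,B_i)\le U(A_i,B_{i-1})+\partial U(A_i,B_{i-1})\,\Delta B_i .
$$

Condition on an atom of $\mathcal F_{i-1}$. The first term on the right has mean at most $U(A_{i-1},B_{i-1})$, by Jensen's inequality. The second has mean at most $0$, by (3). Thus $\mathbb E\,U(A_n,B_n)\le U(1,1)=1$.

**Step 2: Deduce a bound on $A_n$ alone.** We have $\mathbb E(A_n\wedge B_n)=1-\varepsilon$ and $\mathbb E(A_n\vee B_n)=1+\varepsilon$. The product in the definition of $U$ is at most $[c-\alpha]_+[\alpha-b]_+$. Step 1 and nonnegativity therefore give

$$
\mathbb E\big([c-A_n]_+[A_n-b]_+\big)\ge\big[(c-1)(1-b)-(c-b)\varepsilon\big]_+ . \tag{8}
$$

**Step 3: Integrate.** For every $z\ge0$,

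$$
\min\{1,z\}=\int_0^1\frac{[y^2-(z-1)^2]_+}{4y^2}\,dy+\int_2^\infty\frac{2z[c-z]_+}{c^3}\,dc .
$$

Indeed, the first integral equals $\frac14[1-|z-1|]_+^2$. The second equals $z-z^2/4$ for $z\le2$, and $1$ for $z\ge2$.

Put $z=A_n$ and take expectations. Apply (8) with $(b,c)=(1-y,1+y)$ in the first integral, and with $b=0$ in the second:

$$
\mathbb E\min\{1,A_n\}\ge\int_0^1\frac{[y-2\varepsilon]_+}{4y}\,dy+\int_2^\infty\frac{2[c(1-\varepsilon)-1]_+}{c^3}\,dc .
$$

For $\varepsilon\le1/2$, the two integrals equal $\frac{1-2\varepsilon}4-\frac\varepsilon2\ln\frac1{2\varepsilon}$ and $\frac34-\varepsilon$. For $\varepsilon\ge1/2$, they equal $0$ and $(1-\varepsilon)^2$. In both cases the sum is $1-\Psi(\varepsilon)$. Since $\frac12\mathbb E|A_n-1|=1-\mathbb E\min\{1,A_n\}$, the proposition follows. ∎

### F.3 Proof of Proposition 4

We split each label into many tokens and hide the assignment. Let $M$ be a common denominator of the conditionals of $q$, and use the alphabet $\mathbb Z_M\cup\{\bot\}$. Given $\xi\in\mathbb Z_M^n$, label a $\bot$-free sequence recursively by

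$$
\ell_i=\mathbf 1\{(x_i+\xi_i)\bmod M<Mq(1\mid\ell_{<i})\}.
$$

Define

$$
P_\xi(x_i\mid x_{<i})=\frac{p(\ell_i\mid\ell_{<i})}{Mq(\ell_i\mid\ell_{<i})},\qquad Q(\cdot\mid x_{<i})=(1-\rho_i)\,\mathrm{Unif}(\mathbb Z_M)+\rho_i\delta_\bot .
$$

The target gives $\bot$ probability zero, and is uniform on $\mathbb Z_M$ after any context containing $\bot$. The criterion $f^\omega$ again rejects exactly $\bot$. Neither it nor $Q$ depends on $\xi$.

**The optimum does not increase.** Each label has been split into $Mq(\ell_i\mid\ell_{<i})$ tokens, which share its target and draft probabilities equally. Split the template's optimal resampling distribution in the same way. The likelihood ratio of each $\bot$-free sequence is then that of its label sequence, so the bias $\sum[P-\hat P]_+$ is unchanged.

**The local rule does no better than water-filling.** Draw $\xi$ uniformly and run the rule. Condition on $\xi_{<i}$ and on the tokens and acceptance decisions before position $i$, and suppose that no $\bot$ has been emitted. The shift $\xi_i$ is still uniform. There are three cases.

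- Position $i$ is verified and forced. The emitted token is uniform, so its label has law $q(\cdot\mid\ell_{<i})$.
- Position $i$ is verified and free. Then $P_\xi(\cdot\mid x_{<i})$ is uniform, so nothing available to the rule depends on $\xi_i$. A rejection has probability $\rho_i$, and the decision and the emitted token are independent of $\xi_i$. Given the decision and any emitted token other than $\bot$, the label has law $q(\cdot\mid\ell_{<i})=p(\cdot\mid\ell_{<i})$.
- In the one-round setting, position $i$ comes after the rejection. The token is drawn from $P_\xi$, so its label has law $p(\cdot\mid\ell_{<i})$.

These are the transitions of water-filling on the template, except for any mass that the rule sends to $\bot$. Let $\hat p$ be the output law of water-filling on the template. Averaged over $\xi$, the rule emits a $\bot$-free sequence with labels $\ell_{1:n}$ with probability at most $\hat p(\ell_{1:n})$.

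Let $E=\{\ell_{1:n}:p(\ell_{1:n})>\hat p(\ell_{1:n})\}$. For every $\xi$, the target gives probability $p(E)$ to the $\bot$-free sequences with labels in $E$. For some $\xi$, the rule gives them probability at most $\hat p(E)$. For that $\xi$, its bias is at least $p(E)-\hat p(E)=\mathrm{TV}(\hat p,p)$. ∎
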